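\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\U}{\mathscr U}
\newcommand{\Pad}{\mathscr P_{ad}}
\newcommand{\LL}{\mathscr L}
\newcommand{\A}{\mathcal A}
\newcommand{\ve}{\varepsilon}
\newcommand{\be}{\mathbf e}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{\bf The fastest blowup of a controlled semilinear heat equation:\\ one blowup point and a nondegenerate profile}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}\footnotesize
{\bf Abstract.} The minimal blowup time problem for $y_t-\Delta y=y^p+\chi_\omega u$ in a smooth bounded domain of $\R^n$ is studied. Initial states and controls are nonnegative, and at each time the control lies in a ball of $L^q(\omega)$, where $2\le q<\infty$ and $q>n/2$. For Sobolev subcritical $p$, it is proved that every optimal state blows up at exactly one point, that this point is interior, and that the profile there is the nondegenerate one of Herrero and Vel\'azquez. No symmetry or genericity is assumed. Every optimal control is given by Pontryagin's maximum principle, with an adjoint state that concentrates at the blowup point. For arbitrary $p>1$, the same holds for almost every radius of the ball. For supercritical $p$ and convex domains, exceptional cases are shown to occur.
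\end{quote}

\section{Introduction.}

We study the controlled heat equation
\begin{equation}\label{sys}
\left\{\begin{array}{ll}
y_t-\Delta y=y^p+\chi_\omega u, & x\in\Omega,\ t>0,\\
y=0, & x\in\partial\Omega,\ t>0,\\
y(0)=y_0, &
\end{array}\right.
\end{equation}
in which the control $u$ is a heat source acting on a part $\omega$ of $\Omega\subset\R^n$. Let $y(\cdot\,;u)$ be the maximal solution with values in $L^\infty(\Omega)$, and let $T(u)\in(0,+\infty]$ be its existence time. For $M>0$, put
\begin{equation}\label{sets}
\begin{array}{l}
\U_M=\big\{u\in L^\infty(0,+\infty;L^q(\omega))\ \big|\ u\ge0,\ \|u(t)\|_{L^q(\omega)}\le M\ \text{a.e. } t\big\},\\[1mm]
\Pad=\big\{(T(u),y(\cdot\,;u),u)\ \big|\ u\in\U_M,\ T(u)<+\infty\big\},\\[1mm]
T^*(M)=\inf\{T(u)\mid u\in\U_M\}.
\end{array}
\end{equation}
Elements of $\Pad$ are called admissible triples. For such a triple $(T,y,u)$, a point $a\in\overline\Omega$ is a blowup point if $y$ is unbounded in every neighborhood of $(a,T)$. The problem of the fastest blowup is

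\medskip
\textbf{Problem (BT)}: Find $(T,\bar y,\bar u)\in\Pad$ with $T=T^*(M)$.

\begin{Remark}
The restriction $u\ge0$ does not affect the optimal time. If $y^p$ is read as $|y|^{p-1}y$ and $y_0\ge0$, then $|y(\cdot\,;u)|\le y(\cdot\,;|u|)$ by comparison.
\end{Remark}

Our starting point is the work of Lou, Wen and Xu \cite{LWX}. They treat blowup and quenching of ordinary differential equations as time optimal problems that are singular at the target. In general they obtain the maximum principle for one optimal relaxed control. For $\dot y=|y|^{p-1}y+B(t)u$, a problem of Lin and Wang \cite{LinWang}, a monotonicity lemma lets them reach every optimal control, and they show that the adjoint state vanishes at the blowup time. Related finite dimensional results are in \cite{BL}, \cite{Lin} and \cite{LouWang}.

The motivation for this line of work is the ignition of a reacting medium, described by a parabolic equation (see the introduction of \cite{LouWang}). Here a question appears that has no finite dimensional counterpart: where, and in what shape, does an optimal state blow up? Lin and Zaag \cite{LZ1,LZ2} designed feedbacks that produce blowup at or near a chosen point with a prescribed profile, and Amann and Quittner \cite{AQ} studied optimal control of explosive equations with a final observation. We know of no result that describes the singularity selected by time optimality.

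Many singularities are possible a priori. Let $p_S=\frac{n+2}{n-2}$ for $n\ge3$, and $p_S=+\infty$ for $n\le2$. Even without control and for $p<p_S$, solutions can blow up at several points \cite{Merle}, on a sphere \cite{GK3}, or with degenerate profiles \cite{BK,MZ2}. For $p>p_S$ they can also blow up faster than the ODE rate, and on the boundary \cite{dPMW}. One behavior is distinguished. It is blowup at a single point $a$ with
\begin{equation}\label{prof}
\lim_{t\to T^-}(T-t)^{\frac1{p-1}}\,y\big(a+\eta\sqrt{(T-t)|\log(T-t)|},\,t\big)=F(\eta):=\Big(p-1+\frac{(p-1)^2}{4p}|\eta|^2\Big)^{-\frac1{p-1}},
\end{equation}
uniformly for bounded $\eta$; see \cite{HV2,V,BK}. For the uncontrolled equation it is stable \cite{MZ1,FMZ,Harada}, and Herrero and Vel\'azquez \cite{HV1} proved that it is generic when $n=1$. For supercritical $p$, generic results for radial solutions are due to Matano and Merle \cite{MM}. Results on generic data do not describe optimal states, since these are selected by the minimization and may well be exceptional.

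We prove that optimality itself forces the distinguished behavior. Under assumptions (S1)---(S3) below, the results are as follows.
\begin{itemize}
\item If $p<p_S$, then for all $y_0$ and all $M$ with $T^*(M)<+\infty$, \emph{every} optimal state blows up at the ODE rate, at exactly one point, which is interior, and with the profile \eqref{prof}. Every optimal control satisfies the maximum principle (Theorem \ref{main}).
\item For every $p>1$ and every $y_0$, the same is true for almost every $M$ with $T^*(M)<+\infty$ (Corollary \ref{ae}).
\item If $p>p_S$ and $\Omega$ is convex, then for each small $M$ there is a $y_0$ for which optimal states exist and none behaves in this way (Theorem \ref{sharp}).
\end{itemize}

The reason is geometric. Since the nonlinearity is convex, the controls with $T(u)\ge T^*(M)$ form a convex set. This set contains $\U_M$, and an optimal control lies on the boundary of both. Two blowup points would create a corner of the larger set, and a degenerate direction of the profile would make its curvature infinite. Neither is compatible with a ball touching from inside. In the proof, this picture becomes a single inequality (Lemma \ref{key}), which takes the place of the monotonicity lemmas of \cite{LWX}. Unique continuation then transfers the information from $\omega$ to the blowup point, which need not lie in $\omega$.

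The control is unbounded and may act at the singularity, so the known blowup theory cannot simply be quoted. Sections 3 and 4 prove what is needed. They follow the methods of Giga and Kohn \cite{GK1,GK2,GK3}, Filippas and Kohn \cite{FK}, Filippas and Liu \cite{FL}, and Herrero and Vel\'azquez \cite{HV2,V}. For recent results on boundary blowup without control, see \cite{FI,HTZ}.

The standing assumptions are:

\smallskip
(S1) $\Omega\subset\R^n$ is a bounded connected open set with smooth boundary, and $\omega\subset\Omega$ is nonempty and open;

(S2) $p>1$, $2\le q<+\infty$ and $q>n/2$;

(S3) $y_0\in L^\infty(\Omega)$ and $y_0\ge0$.

\smallskip\noindent
For $p\ge p_S$ we shall use the following condition on $M$, a form of calmness in the sense of Clarke \cite{Clarke}:

\smallskip
(C) There is $L>0$ such that $T^*(M+\ve)\ge T^*(M)-L\ve$ for all small $\ve>0$.

\smallskip
Section 2 gives existence and some tools. Section 3 determines the blowup rate of optimal states. Sections 4 and 5 analyze the state and the variational equation near a blowup point. The main theorem is proved in Section 6, and Section 7 contains examples showing its limits.

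\section{Existence of Optimal Control and Preliminary Results.}

Throughout, (S1)---(S3) are assumed, controls are extended by zero outside $\omega$, and
$$
\beta=\frac1{p-1},\qquad \lambda=\beta+1=p\beta,\qquad \kappa=\beta^\beta,\qquad \delta=\min\{\beta,\tfrac12\}.
$$
We write $\|\cdot\|_r$ for the norm of $L^r(\Omega)$. Parabolic equations in $\Omega$ always carry the zero Dirichlet condition. Let $S(t)$ be the Dirichlet heat semigroup, $K_t$ its kernel, and $\gamma_t(x)=(4\pi t)^{-n/2}e^{-|x|^2/4t}$. By the maximum principle, for $x$ in a compact subset of $\Omega$,
\begin{equation}\label{ker}
0\le\gamma_t(x-x')-K_t(x,x')\le Ce^{-c/t},\qquad x'\in\Omega,\ 0<t\le1.
\end{equation}

We use the standard local estimates of \cite[Chapters III and IV]{LSU}. A bounded solution of the heat equation whose source is bounded in $L^\infty_tL^q_x$ satisfies local H\"older and $W^{2,1}_2$ estimates, up to the Dirichlet boundary. We also use three published results.

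\smallskip
(K1) If $p<p_S$, the equation $U_t-\Delta U=U^p$ has no positive bounded solution on $\R^n\times\R$ \cite{Q}. It has none on $\R^n_+\times\R$ that vanishes on the boundary either, since by \cite[Section 2]{PQS} such a solution yields an entire one in dimension $n-1$.

(K2) If $p\le p_S$, the only bounded solutions of $\Delta w-\frac12\xi\cdot\nabla w-\beta w+|w|^{p-1}w=0$ in $\R^n$ are $0$ and $\pm\kappa$ \cite{GK1}.

(K3) A solution of a heat equation with bounded potential in $\Omega\times(t_1,t_2)$ that vanishes on $\omega\times(t_1,t_2)$ vanishes identically \cite{SS}.

\subsection{Existence and convexity.}

Put $\Phi_u(t)=\int_0^tS(t-\tau)u(\tau)\,d\tau$. For $u\in\U_M$ we have $0\le\Phi_u(t)\le CMt^{1-n/2q}$, and these functions are uniformly H\"older continuous on bounded time intervals. The state is the solution of
\begin{equation}\label{duh}
y(t)=S(t)y_0+\Phi_u(t)+\int_0^tS(t-\tau)y(\tau)^p\,d\tau .
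\end{equation}
If $T(u)<+\infty$, then $\|y(t)\|_\infty\to+\infty$ as $t\to T(u)$, so a blowup point exists.

\begin{Lemma}\label{lsc}
Let $u_k\to u$ weakly star in $\U_M$, and let the corresponding initial states converge uniformly to $y_0$. Then $\liminf T(u_k)\ge T(u)$, and the states converge uniformly on $\Omega\times[0,t]$ for each $t<T(u)$.
\end{Lemma}
\begin{proof}
By the Arzel\`a--Ascoli theorem, $\Phi_{u_k}\to\Phi_u$ uniformly on $\Omega\times[0,t]$. Apply Gronwall's inequality to \eqref{duh}.
\end{proof}

\begin{Theorem}\label{exist}
If $T^*(M)<+\infty$, then Problem {\rm(BT)} has an optimal triple.
\end{Theorem}
\begin{proof}
The set $\U_M$ is weakly star sequentially compact. Apply Lemma \ref{lsc} to a minimizing sequence.
\end{proof}

Given a state $y$, denote the linearized operator by
$$
\LL v=v_t-\Delta v-py^{p-1}v .
$$
Part (ii) of the next lemma is Weissler's bound \cite{We}.

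\begin{Lemma}\label{conv}
Let $u,\tilde u$ be nonnegative controls with states $y,\tilde y$.

{\rm(i)} If $\LL v=\tilde u-u$ and $v(0)=0$, then $\tilde y\ge y+v$ as long as both states exist.

{\rm(ii)} If $t<t'\le T(u)$ and $t'<+\infty$, then $S(t'-t)y(t)\le\kappa(t'-t)^{-\beta}$.
\end{Lemma}
\begin{proof}
By convexity, $\LL(\tilde y-y)\ge\tilde u-u$, which gives (i). For (ii), fix $x$. By Jensen's inequality, $m(\tau)=[S(t'-\tau)y(\tau)](x)$ satisfies $\dot m\ge m^p$. Since $m$ is finite on $[t,t')$, the bound follows.
\end{proof}

In particular, $T^*(M)<+\infty$ for large $M$, as one sees by taking a large constant control.

\subsection{Similarity variables.}

Let $(T,y,u)\in\Pad$ and $b\in\R^n$. Extend $y$ by zero outside $\Omega$ and set
$$
s=-\log(T-t),\qquad \xi=\frac{x-b}{\sqrt{T-t}},\qquad w_b(\xi,s)=(T-t)^\beta y(x,t).
$$
Let $\rho=\gamma_1$ and $H=L^2(\R^n,\rho\,d\xi)$, with norm $\|\cdot\|$ and scalar product $\ip{\cdot,\cdot}$. The operator $\A=\Delta-\frac12\xi\cdot\nabla$ is self-adjoint in $H$ with compact resolvent. Its eigenvalues are $-k/2$, $k\ge0$, and the eigenfunctions are the Hermite polynomials of degree $k$. We write $V_k$, $V_{\le k}$ and $V_{>k}$ for the corresponding components of $V\in H$. In $\Omega_s=e^{s/2}(\Omega-b)$, the function $w=w_b$ solves
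\begin{equation}\label{weq}
w_s=\A w-\beta w+w^p+g,\qquad \|g(s)\|\le\|g(s)\|_{L^q(\R^n)}\le Me^{-(\lambda-n/2q)s},
\end{equation}
where $g=(T-t)^\lambda u$. Note that $\lambda-n/2q>\beta$.

The blowup is said to be of type I if
\begin{equation}\label{typeI}
\|y(t)\|_\infty\le C_0(T-t)^{-\beta},\qquad 0\le t<T.
\end{equation}
In that case the functions $w_b$ are bounded and, for large $s$, locally H\"older continuous uniformly in $b$ and $s$. Hence there is $\vartheta>0$ such that, for constants $m$ in a bounded set,
\begin{equation}\label{interp}
|w_b(0,s)-m|\le C\|w_b(s)-m\|_{L^2(B_1)}^\vartheta .
\end{equation}

\begin{Lemma}\label{small}
Let $\alpha$ be a measurable function with $|\alpha|\le K$.

{\rm(i)} $\|\alpha h\|\le K^{0.1}\|\alpha\|^{0.9}\|h\|_{L^{20}(\rho)}$ for all $h\in L^{20}(\rho)$.

{\rm(ii)} For each $\sigma>0$ there is $\ve=\ve(K,\sigma)>0$ such that $\|\alpha\|\le\ve$ implies
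$$
\int|\alpha|V^2\rho\le\sigma\big(\|V\|^2+\|\nabla V\|^2\big),\qquad\forall\,V\in H^1(\rho).
$$
\end{Lemma}
\begin{proof}
Part (i) is H\"older's inequality with exponents $20/9$ and $20$. If (ii) failed, there would be $\alpha_j\to0$ in $H$ and $V_j$ of norm one in $H^1(\rho)$ with $\int|\alpha_j|V_j^2\rho>\sigma$. A subsequence of $V_j$ converges in $H$, and along it the integrals tend to zero.
\end{proof}

The next lemma is a version with control of the nondegeneracy theorem of \cite{GK3}.

\begin{Lemma}\label{epsreg}
Assume \eqref{typeI}. There are $\ve_0,C>0$ with the following property. If $s_1$ is large, $r=e^{-s_1/2}$, and $\|w_{b'}(s_1)\|\le\ve_0$ whenever $|b'-b|\le2r$, then $y\le Cr^{-2\beta}$ on $B_r(b)\times[T-r^2,T)$.
\end{Lemma}
\begin{proof}
Let $w=w_{b'}$. Multiply \eqref{weq} by $w\rho$ and use Lemma \ref{small}(ii) with $\alpha=w^{p-1}$. If $\ve_0$ is small, then as long as $\|w\|\le2\ve_0$,
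$$
\frac d{ds}\|w\|\le-\frac\beta2\|w\|+Me^{-\beta s}.
$$
For large $s_1$ this gives $\|w(s)\|\le2\ve_0e^{-\beta(s-s_1)/2}$ for all $s\ge s_1$. By \eqref{interp}, there is $\sigma>0$ such that
$$
y^{p-1}\le k(t):=Cr^{-2\sigma}(T-t)^{\sigma-1}\quad\text{on }B_{2r}(b)\times[T-r^2,T).
$$
The integral of $k$ over this time interval is bounded independently of $r$. The function $\hat y=y\exp(-\int_{T-r^2}^tk)$ satisfies
$$
\hat y_t-\Delta\hat y\le u+C(T-t)^{-\lambda}\chi_{\{|x-b|\ge2r\}} .
$$
Since $K_t\le\gamma_t$, Duhamel's formula gives, for $x\in B_r(b)$,
$$
\hat y(x,t)\le C_0r^{-2\beta}+CMr^{2-n/q}+C\int_{T-r^2}^T(T-\tau)^{-\lambda}e^{-cr^2/(T-\tau)}d\tau\le Cr^{-2\beta}.\qedhere
$$
\end{proof}

\section{Blowup Rate of Optimal States.}

In the subcritical case the rate does not depend on optimality. We use the scaling argument of Hu \cite{Hu}.

\begin{Lemma}\label{sub}
If $p<p_S$, every admissible triple satisfies \eqref{typeI}.
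\end{Lemma}
\begin{proof}
For large $j$, let $t_j$ be the first time at which $\|y(t)\|_\infty=2^j$, let $y(x_j,t_j)=2^j$, and put $r_j=2^{-j(p-1)/2}$. Suppose that $(t_{j+1}-t_j)/r_j^2\to+\infty$ along a subsequence. The functions $2^{-j}y(x_j+r_j\xi,t_j+r_j^2\tau)$ are bounded by $2$ on time intervals that exhaust $\R$, and they equal $1$ at the origin. The rescaled controls have norm at most $Mr_j^{2\lambda-n/q}\to0$ in $L^\infty_tL^q_x$. A limit therefore contradicts (K1).

Thus $t_{j+1}-t_j\le Cr_j^2$, and summation gives $T-t_j\le Cr_j^2$. For $t\in[t_j,t_{j+1}]$ we obtain $\|y(t)\|_\infty\le2^{j+1}\le C(T-t)^{-\beta}$.
\end{proof}

For general $p$, the rate is obtained from optimality. The comparison below is modeled on that of Friedman and McLeod \cite{FM}, with the derivative in the control bound replacing the time derivative.

\begin{Lemma}\label{calm}
Assume {\rm(C)} and let $(T,y,u)$ be optimal. Then \eqref{typeI} holds. Moreover, there is a solution $v\ge0$ of $\LL v=0$ on an interval $[t_1,T)$ such that, for $t$ near $T$,
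\begin{equation}\label{vb}
y^p\le C(1+v),\qquad v\le C(T-t)^{-\lambda}.
\end{equation}
\end{Lemma}
\begin{proof}
Let $u_*=|\omega|^{-1/q}\chi_\omega$ and $u^\ve=u+\ve u_*\in\U_{M+\ve}$. Denote its state by $y^\ve$ and the linearized operator at $y^\ve$ by $\LL_\ve$. The state $y^\ve$ is nondecreasing and continuously differentiable in $\ve$, with $\LL_\ve\partial_\ve y^\ve=u_*$. In particular $\partial_\ve y^\ve\ge\Phi_{u_*}$.

Let $R$ bound $\Phi_{u^\ve}$ on $\Omega\times[0,T]$ for $\ve\le1$, and put $k_0=(R+2)^p$. Fix $t_1\in(0,T)$ with $T-t_1\le1/(pk_0)$. Then $k(t)=k_0+pk_0^2(t-t_1)$ satisfies $k\le2k_0$ and $\dot k\ge pk^2/4$ on $[t_1,T]$. By (C), there is $\ve_1\in(0,1)$ such that
$$
T\ge T(u^\ve)\ge T-L\ve>t_1,\qquad0\le\ve\le\ve_1.
$$

\textbf{I.} Set $Z=y^\ve-\Phi_{u^\ve}+R+1$. Then $y^\ve+1\le Z\le y^\ve+R+1$ and $Z_t-\Delta Z=(y^\ve)^p$. Hence
\begin{align*}
\LL_\ve(Z^p-k)&\le pZ^{p-1}(y^\ve)^{p-1}(y^\ve-Z)+pk(y^\ve)^{p-1}-\dot k\\
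&\le-p(y^\ve)^{2p-2}+pk(y^\ve)^{p-1}-\dot k\le0 .
\end{align*}
We have $Z^p-k\le0$ wherever $y^\ve\le1$. This includes $\partial\Omega$ and, at time $t_1$, a neighborhood of $\partial\Omega$ that does not depend on $\ve\le\ve_1$. Since $\Phi_{u_*}(t_1)>0$ in $\Omega$, it follows that $Z(t_1)^p-k_0\le C\Phi_{u_*}(t_1)$. Let $v^\ve$ solve $\LL_\ve v^\ve=0$ with $v^\ve(t_1)=\Phi_{u_*}(t_1)$. By comparison,
\begin{equation}\label{fm}
(y^\ve)^p\le C_1(1+v^\ve)\le C_1(1+\partial_\ve y^\ve),\qquad t_1\le t<T(u^\ve),
\end{equation}
with $C_1$ independent of $\ve$.

Let $t$ be near $T$ and suppose that $y(x,t)^p\ge2C_1$. For $0\le\ve\le(T-t)/2L$, inequality \eqref{fm} gives $\partial_\ve y^\ve\ge(y^\ve)^p/2C_1$ at $(x,t)$. Integrating in $\ve$, we get $y(x,t)^{1-p}\ge(p-1)(T-t)/(4C_1L)$. This proves \eqref{typeI}.

\textbf{II.} Take $v=v^0$. The first bound in \eqref{vb} is contained in \eqref{fm}. For $t$ near $T$, put $\ve=(T-t)/L$ and $t'=t-(T-t)$. Then $T(u^\ve)\ge t$, and $\ve v(t')\le y^\ve(t')$ by Lemma \ref{conv}(i). On $[t',t]$ the potential of $\LL$ is at most $C/(T-t)$. So Lemma \ref{conv}(ii) yields
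$$
v(t)\le CS(t-t')v(t')\le C\ve^{-1}(T-t)^{-\beta}\le C(T-t)^{-\lambda}.\qedhere
$$
\end{proof}

\begin{Theorem}\label{ode}
Let $(T,y,u)$ be optimal, and assume either $p<p_S$ or {\rm(C)}. Then \eqref{typeI} holds, every blowup point $a$ lies in $\Omega$, and $w_a(s)\to\kappa$ locally uniformly and in $H$.
\end{Theorem}
\begin{proof}
The rate has been proved. Let $a\in\overline\Omega$ be a blowup point and $w=w_a$.

\textbf{I.} Consider the Giga--Kohn energy
$$
E(s)=\int_{\Omega_s}\Big(\frac12|\nabla w|^2+\frac\beta2w^2-\frac{w^{p+1}}{p+1}\Big)\rho\,d\xi .
$$
On $\partial\Omega_s$ we have $w_s=-\frac12\xi\cdot\nabla w$. Integration by parts, as in \cite{GK2}, gives
\begin{equation}\label{energy}
\dot E=-\|w_s\|^2+\ip{g,w_s}-\frac14\int_{\partial\Omega_s}|\nabla w|^2(\xi\cdot\nu)\rho\,d\sigma,
\end{equation}
where $\nu$ is the outer normal. The identity extends to $W^{2,1}_2$ solutions by approximation.

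Whether $a$ is an interior or a boundary point, $|(x-a)\cdot\nu|\le C|x-a|^2$ on $\partial\Omega$. Thus $|\xi\cdot\nu|\le Ce^{-s/2}|\xi|^2$. Apply the local $W^{2,1}_2$ estimate and the trace inequality to $y$ on cylinders of radius $\sqrt{T-t}$, and sum with the Gaussian weight. This shows that the integral of $\int_{\partial\Omega_s}|\nabla w|^2|\xi|^2\rho\,d\sigma$ over unit intervals of $s$ is bounded. So the last term in \eqref{energy} is integrable in $s$. As $E$ is bounded below, $\int^\infty\|w_s\|^2ds<+\infty$.

Consequently, every sequence $s_j\to+\infty$ has a subsequence along which $w(\cdot,s_j+\cdot)$ converges locally uniformly to a bounded function $W(\xi)\ge0$ with
\begin{equation}\label{stat}
\A W-\beta W+W^p=0\ \text{ in }D,\qquad W=0\ \text{ outside }D .
\end{equation}
Here $D=\R^n$ if $a\in\Omega$, and $D$ is a half-space with $0\in\partial D$ otherwise.

\textbf{II.} We claim that $W$ is constant. If $p<p_S$, this is (K2), after odd reflection in the case of a half-space.

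Assume (C), and write $(T-t)^\lambda v$ in similarity variables, with $v$ from Lemma \ref{calm}. By \eqref{vb}, a further subsequence converges to a bounded solution $V\ge cW^p$, $c>0$, of
$$
V_s=\Lambda V\ \text{ in }D\times\R,\qquad \Lambda=\A+pW^{p-1}-\lambda .
$$
Regard $\Lambda$ as a self-adjoint operator in $L^2(D,\rho)$ with the Dirichlet condition, and put $\phi=W^p$. By comparison, $0\le c\,e^{s\Lambda}\phi\le V(s)$ for $s\ge0$. So $\ip{e^{s\Lambda}\phi,\phi}$ is bounded, and the spectral measure of $\phi$ is carried by $(-\infty,0]$. Testing \eqref{stat} shows that $W$, and hence $\phi$, belongs to $H^1_0(D,\rho)$, and that
$$
\int(W^{3p-1}-\beta W^{2p})\rho=(2p-1)\int W^{2p-2}|\nabla W|^2\rho .
$$
Therefore
$$
0\ge\int\big(-|\nabla\phi|^2+(pW^{p-1}-\lambda)\phi^2\big)\rho=p(p-1)\int W^{2p-2}|\nabla W|^2\rho ,
$$
and the claim follows.

\textbf{III.} If $W=0$, Lemma \ref{epsreg} applied at $s_j$ shows that $a$ is not a blowup point. Hence $W=\kappa$ and $D=\R^n$. Since the sequence $s_j$ was arbitrary, the proof is complete.
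\end{proof}

\section{Behavior of the State near a Blowup Point.}

In this section and the next, optimality is not used. We only assume

\smallskip
(B) $(T,y,u)\in\Pad$ satisfies \eqref{typeI}, $a\in\Omega$, and $w_a(s)\to\kappa$ in $H$.

\smallskip\noindent
Differential inequalities are understood almost everywhere. Fix $\zeta\in C_c^\infty(\Omega)$ with $0\le\zeta\le1$ and $\zeta=1$ near $a$. It is always regarded as a function of $x$. We have
$$
(\zeta y)_t-\Delta(\zeta y)=(\zeta y)^p+\zeta u+\big[(\zeta-\zeta^p)y^p-2\nabla\zeta\cdot\nabla y-y\Delta\zeta\big].
$$
The bracket vanishes near $a$. By \eqref{duh} and \eqref{typeI}, its $L^2(\Omega)$ norm is $O((T-t)^{-\lambda})$. Hence, uniformly for $b$ near $a$, the function $W=\zeta w_b$ satisfies in all of $\R^n$
\begin{equation}\label{cut}
W_s=\A W-\beta W+W^p+g,\qquad\|g(s)\|\le Ce^{-\delta s},
\end{equation}
with a new $g$. In particular, $z=\zeta w_a-\kappa$ is bounded, tends to zero in $H$, and solves
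\begin{equation}\label{zeq}
z_s=(\A+1+\alpha_1)z+g,\qquad\alpha_1=\frac p{2\kappa}z+O(z^2).
\end{equation}

\begin{Lemma}\label{modes}
Let $V_s=(\A+\alpha)V+G$, where $\alpha$ is bounded and $\|\alpha(s)\|\to0$. For fixed $k$ and all $s$ beyond a time depending only on $\alpha$ and $k$,
\begin{align*}
\Big\|\dot V_k+\frac k2V_k\Big\|&\le C\|\alpha\|^{0.9}\|V\|+\|G\|,\\
\frac d{ds}\|V_{>k}\|&\le-\Big(\frac k2+\frac25\Big)\|V_{>k}\|+C\|\alpha\|^{0.9}\|V_{\le k}\|+\|G\|.
\end{align*}
\end{Lemma}
\begin{proof}
The first inequality follows by projection and Lemma \ref{small}(i). For the second, write
$$
\frac12\frac d{ds}\|V_{>k}\|^2=-\|\nabla V_{>k}\|^2+\int\alpha V_{>k}^2\rho+\ip{\alpha V_{\le k}+G,V_{>k}},
$$
and use Lemma \ref{small} together with $\|\nabla V_{>k}\|^2\ge\frac{k+1}2\|V_{>k}\|^2$.
\end{proof}

Without control, the following expansion goes back to \cite{FK,FL,V}.

\begin{Lemma}\label{expand}
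Under {\rm(B)}, there is an orthogonal projection $\Pi$ of $\R^n$, possibly zero, such that
\begin{equation}\label{exp}
\Big\|z(s)+\frac\kappa{4ps}\big(|\Pi\xi|^2-2\tr\Pi\big)\Big\|=O(s^{-1.4}).
\end{equation}
\end{Lemma}
\begin{proof}
\textbf{I.} Put $X=\|z_{\le1}\|$, $Y=\|z_2\|$, $Z=\|z_{>2}\|+e^{-\delta s/2}$ and $N=X+Y+Z$. Then $N\to0$, and Lemma \ref{modes} applied to $e^{-s}z$ gives
$$
\dot X\ge\tfrac12X-CN^{1.9},\qquad|\dot Y|\le CN^{1.9},\qquad\dot Z\le-\tfrac\delta2Z+CN^{1.9}.
$$
If $X\ge Y+Z$ at a late time, this inequality persists and $X$ grows exponentially, which is impossible. So $X<Y+Z$ for large $s$. If also $Y<Z$ for all large $s$, then $Z$ decays exponentially and \eqref{exp} holds with $\Pi=0$.

Otherwise $Y\ge Z$ at some late time. This persists, because $Y-Z$ increases whenever $Y/Z$ is near $1$. Then $N\le4Y$ and $\dot Y=o(Y)$, so that
$$
\frac d{ds}\frac Z{Y^{1.5}}\le-\frac\delta4\frac Z{Y^{1.5}}+CY^{0.4},\qquad\frac d{ds}\frac X{Y^{1.5}}\ge\frac14\frac X{Y^{1.5}}-CY^{0.4}.
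$$
The first ratio is bounded. If the second reached $1$ at a late time, it would grow exponentially, whereas it is at most $2Y^{-0.5}=e^{o(s)}$. Hence
\begin{equation}\label{rem}
\|z-z_2\|+e^{-\delta s/2}\le CY^{1.5}.
\end{equation}

\textbf{II.} Let $h$ be a polynomial. By Lemma \ref{small}(i) and \eqref{rem},
$$
\ip{\alpha_1z,h}=\ip{\alpha_1,z_2h}+O(Y^{2.4})=\frac p{2\kappa}\ip{z_2^2,h}+O(Y^{2.4}).
$$
Write $z_2=-\frac\kappa{4p}(\xi^\top B\xi-2\tr B)$ with $B=B(s)$ symmetric. In one variable, the Hermite polynomials $h_2=\xi^2-2$ and $h_4=\xi^4-12\xi^2+12$ satisfy $h_2^2=h_4+8h_2+8$. Diagonalizing $B$, we find that the component of degree two of $(\xi^\top B\xi-2\tr B)^2$ is $8(\xi^\top B^2\xi-2\tr B^2)$. So \eqref{zeq} gives
$$
\dot B=-B^2+O(|B|^{2.4}),\qquad B\ne0,\qquad B\to0,
$$
where $|B|$ is the operator norm.

By Weyl's inequality, the eigenvalues $\mu_1\le\dots\le\mu_n$ of $B$ satisfy $\dot\mu_i=-\mu_i^2+O(|B|^{2.4})$. If $-\mu_1\ge\mu_n$ at a late time, this persists and $|B|=-\mu_1$ increases, which is impossible. Hence $|B|=\mu_n$ for large $s$, and $s|B|\to1$.

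With $\tau=\log s$, the bounded matrix $P=sB$ satisfies
$$
\frac{dP}{d\tau}=P-P^2+O(e^{-0.4\tau}),
$$
and each of its eigenvalues satisfies the same scalar equation. A bounded solution of the scalar equation tends to $0$ or to $1$. The linearizations at these points have rates $\pm1$, so the distance to the limit is $O(e^{-0.4\tau})$. It follows that $P-P^2$, and hence $dP/d\tau$, is $O(e^{-0.4\tau})$. Thus $P=\Pi+O(s^{-0.4})$ with $\Pi^2=\Pi=\Pi^\top$. Together with \eqref{rem}, this proves \eqref{exp}.
\end{proof}

For $\eta\in\R^n$, put $\rho_\eta(\xi)=\rho(\xi-\eta)/\rho(\xi)$. Then $\rho_\eta\in L^r(\rho)$ for every finite $r$, and
\begin{equation}\label{mom}
\ip{1,\rho_\eta}=1,\qquad\ip{\xi,\rho_\eta}=\eta,\qquad\ip{|\xi|^2-2n,\rho_\eta}=|\eta|^2 .
\end{equation}

\begin{Theorem}\label{profile}
Assume {\rm(B)} and $\Pi=I$. Then \eqref{prof} holds. Moreover, $y(x,T)=\lim_{t\to T^-}y(x,t)$ exists for $x\ne a$ near $a$, and
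\begin{equation}\label{final}
y(x,T)\sim\Big(\frac{8p\,\big|\log|x-a|\big|}{(p-1)^2|x-a|^2}\Big)^{\frac1{p-1}}\qquad\text{as }x\to a .
\end{equation}
\end{Theorem}
\begin{proof}
\textbf{I.} Fix $K>0$. For $s_0$ large and $|\eta|\le K$, let $b=a+e^{-s_0/2}\eta$ and $W=\zeta w_b$. Put $m=\ip{W,1}$ and $r=\|W-m\|$. Since $W(\xi,s_0)=\kappa+z(\xi+\eta,s_0)$, we get from \eqref{exp}, \eqref{mom} and Lemma \ref{small}(i) that
$$
m(s_0)=\kappa-\frac{\kappa|\eta|^2}{4ps_0}+O(s_0^{-1.4}),\qquad r(s_0)\le\|z(s_0)\rho_\eta^{1/2}\|\le Cs_0^{-0.9}.
$$
Let $\ve>0$ be small, and write $F(K)$ for the value of $F$ on $|\eta|=K$. Consider the largest interval $[s_0,s']\subset[s_0,s_0+\log s_0]$ on which $r\le\ve$ and $\frac12F(K)\le m\le\kappa+\ve$. There
$$
W^p-m^p=(pm^{p-1}+\alpha)(W-m),\qquad|\alpha|\le C|W-m|.
$$
Recall that $p\kappa^{p-1}-\beta=1$ and $\|\nabla W\|^2\ge r^2/2$. So \eqref{cut} and Lemma \ref{small}(ii) give
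$$
\dot r\le0.6\,r+Ce^{-\delta s},\qquad\dot m=-\beta m+m^p+O(r^2+e^{-\delta s}).
$$
Hence $r\le Cs_0^{-0.9}e^{0.6(s-s_0)}\le Cs_0^{-0.3}$. The function $\theta=m^{1-p}-(p-1)$ satisfies $\dot\theta=\theta+O(r^2+e^{-\delta s})$, so that
$$
\theta(s)=e^{s-s_0}\big[\theta(s_0)+O(s_0^{-1.6})\big]=\frac{e^{s-s_0}}{s_0}\Big[\frac{(p-1)^2}{4p}|\eta|^2+O(s_0^{-0.4})\Big].
$$
For large $s_0$ these estimates improve the bounds that define $s'$. Therefore $s'=s_0+\log s_0$. By \eqref{interp}, $w_b(0,s')\to F(\eta)$ uniformly for $|\eta|\le K$. Since $b=a+\eta\sqrt{s_0e^{-s'}}$ and $s_0/s'\to1$, this is \eqref{prof}.

\textbf{II.} Fix $K$ with $F(K)<\ve_0$, where $\ve_0$ is from Lemma \ref{epsreg}. For $b\ne a$ near $a$, define a small $r>0$ by $|b-a|=Kr|\log r^2|^{1/2}$, and set
$$
U(\xi,\tau)=r^{2\beta}y(b+r\xi,T+r^2\tau).
$$
By \eqref{prof}, $U(\cdot,-1)\to F(K)$ locally uniformly as $b\to a$. So Lemma \ref{epsreg} bounds $U$ on $B_1\times[-1,0)$, and $U$ is H\"older continuous on $B_{1/2}\times[-\frac12,0]$, uniformly in $b$. For fixed $\tau<0$, \eqref{prof} gives
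$$
U(0,\tau)\to\Big((p-1)|\tau|+\frac{(p-1)^2}{4p}K^2\Big)^{-\beta}.
$$
By equicontinuity this also holds at $\tau=0$. As $K^2r^2\sim|b-a|^2/(2|\log|b-a||)$, we obtain \eqref{final}.
\end{proof}

\section{The Variational Equation and the Adjoint States.}

We continue to assume (B). The aim is to construct one adjoint state from the blowup point, and a second, independent one if $\Pi\ne I$.

\begin{Lemma}\label{odelem}
Let $P$ be an orthogonal projection of $\R^d$ and $C_1\ge1$. Let $X(\cdot)\in\R^d$ and $r(\cdot)\ge0$ be locally absolutely continuous on $[s_0,+\infty)$, and let $f\ge0$ be integrable. Suppose that
$$
\Big|\dot X+\frac PsX\Big|\le C_1\big(s^{-1.4}|X|+s^{-0.9}r\big)+f,\qquad\dot r\le-\frac13r+C_1s^{-0.9}|X|+f .
$$
If $s_0$ is large in terms of $C_1$, then $X$ is bounded, $r\to0$, and $(I-P)X$ has a limit $X_\infty$ with
$$
|X_\infty-(I-P)X(s_0)|\le Cs_0^{-0.4}\big(|X(s_0)|+r(s_0)\big)+C\int_{s_0}^\infty f ,
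$$
where $C$ depends only on $C_1$.
\end{Lemma}
\begin{proof}
Since $X\cdot PX\ge0$, the function $J=|X|+6C_1s^{-0.9}r$ satisfies $\dot J\le Cs^{-1.4}J+2f$. Hence $|X|\le J_0:=C(|X(s_0)|+r(s_0)+\int f)$. The second inequality now gives $r\to0$. After multiplication by $s^{-0.9}$, it also gives
$$
\int_{s_0}^\infty s^{-0.9}r\,ds\le C\Big(s_0^{-0.9}r(s_0)+s_0^{-0.8}J_0+\int_{s_0}^\infty f\Big).
$$
It remains to integrate $(I-P)\dot X$ by means of the first inequality.
\end{proof}

Let $\LL v=0$ on $[t_0,T)$, with $v(t_0)\in L^2(\Omega)$ and $s_0=-\log(T-t_0)$ large. By \eqref{typeI} and the energy estimate,
\begin{equation}\label{poly}
\|v(t)\|_2^2+\int_{t_0}^t\|\nabla v\|_2^2\,d\tau\le C(T-t)^{-N}\|v(t_0)\|_2^2,
\end{equation}
with $C,N$ independent of $t_0$. In similarity variables centered at $a$, put
$$
V=(T-t)^\lambda\zeta v,\qquad X=\tfrac12\ip{V,\xi},\qquad\text{so that}\quad V=V_0+X\cdot\xi+V_{>1}.
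$$
Then $V_s=(\A+\alpha)V+G$ with $\alpha=p(\kappa+z)^{p-1}-\lambda=\frac p\kappa z+O(z^2)$. The term $G$ comes from the cutoff and vanishes for $x$ near $a$. By \eqref{poly} and the decay of $\rho$,
\begin{equation}\label{Gam}
\Gamma:=\int_{s_0}^\infty e^s\|G(s)\|\,ds\le C\exp(-ce^{s_0})\|v(t_0)\|_2 .
\end{equation}
By \eqref{exp} and Lemma \ref{small}(i), we have $\|\alpha\|\le C/s$ and
\begin{equation}\label{alpha}
\ip{\alpha,1}=O(s^{-1.4}),\qquad\ip{\alpha,\xi}=O(s^{-1.4}),\qquad\tfrac12\ip{\alpha,\xi\xi^\top}=-\frac\Pi s+O(s^{-1.4}).
\end{equation}
The last formula uses $\ip{\xi_i^2-2,\xi_i^2}=8$.

\begin{Lemma}\label{limits}
{\rm(i)} $V(s)$ converges in $H$ to a constant $\ell_0(v)$, and
\begin{equation}\label{l0}
|\ell_0(v)-V_0(s_0)|\le Cs_0^{-0.4}\|V(s_0)\|+C\Gamma .
\end{equation}

{\rm(ii)} Suppose that $\ell_0(v)=0$ and that $\be$ is a unit vector with $\Pi\be=0$. Then the limit $\ell_1(v)=\lim_{s\to+\infty}e^{s/2}\ip{V(s),\rho_\be}$ exists, and
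\begin{equation}\label{l1}
|\ell_1(v)-e^{s_0/2}X(s_0)\cdot\be|\le Cs_0^{-0.4}e^{s_0/2}\|V(s_0)\|+C\Gamma .
\end{equation}
The constants do not depend on $v$ or on the large time $s_0$.
\end{Lemma}
\begin{proof}
(i) We have $\dot V_0=\ip{\alpha,1}V_0+\ip{\alpha,V_{>0}}+\ip{G,1}$. By \eqref{alpha} and Lemma \ref{modes}, Lemma \ref{odelem} applies to the pair $(V_0,\|V_{>0}\|)$ with $P=0$ and $f=\|G\|$.

(ii) Use the same estimate on $[s,+\infty)$, where $\int_s^\infty\|G\|\le e^{-s}\Gamma$. Since $\ell_0(v)=0$, it gives, after absorption,
\begin{equation}\label{V0}
|V_0(s)|\le Cs^{-0.4}\big(|X(s)|+\|V_{>1}(s)\|\big)+Ce^{-s}\Gamma .
\end{equation}
By \eqref{alpha} and Lemma \ref{small}(i),
$$
\Big|\dot X+\frac12X+\frac\Pi sX\Big|\le Cs^{-1.4}\big(|X|+|V_0|\big)+Cs^{-0.9}\|V_{>1}\|+C\|G\| .
$$
Combine this with \eqref{V0} and with Lemma \ref{modes} for $k=1$. We see that Lemma \ref{odelem} applies to the pair $(e^{s/2}X,e^{s/2}\|V_{>1}\|)$, with $P=\Pi$ and $f=C(e^{s/2}\|G\|+e^{-s/2}\Gamma)$. Therefore $e^{s/2}X\cdot\be$ converges, while $e^{s/2}\|V_{>1}\|\to0$ and, by \eqref{V0}, $e^{s/2}V_0\to0$. Now (ii) follows from \eqref{mom}.
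\end{proof}

The numbers $\ell_0(v)$ and $\ell_1(v)$ are thus defined for any $v$ that solves $\LL v=0$ near $T$, the second under the conditions in (ii). We represent them by solutions of the adjoint equation
\begin{equation}\label{adj}
-\psi_t-\Delta\psi=py^{p-1}\psi\ \text{ in }\Omega,\qquad\psi=0\ \text{ on }\partial\Omega .
\end{equation}

\begin{Lemma}\label{adjoint}
{\rm(i)} There is a positive solution $\psi$ of \eqref{adj} on $[0,T)$ such that
\begin{equation}\label{trans}
\lim_{t\to T^-}\big\|(T-t)^{-\lambda}\psi(t)-\gamma_{T-t}(\cdot-a)\big\|_1=0 .
\end{equation}
If $t_1<T$, $h\in L^2(\Omega\times(0,T))$ vanishes for $t>t_1$, $\LL v=h$ and $v(0)=0$, then
\begin{equation}\label{rep0}
\ell_0(v)=\int_0^{t_1}\!\!\int_\Omega\psi h\,dx\,dt .
\end{equation}

{\rm(ii)} Let $\be$ be a unit vector with $\Pi\be=0$. If $t_1$ is close to $T$, there is a solution $\psi_1$ of \eqref{adj} on $[0,t_1]$, not a multiple of $\psi$, such that for $h$ and $v$ as above,
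\begin{equation}\label{rep1}
\ell_0(v)=0\quad\Longrightarrow\quad\ell_1(v)=\int_0^{t_1}\!\!\int_\Omega\psi_1h\,dx\,dt .
\end{equation}
\end{Lemma}
\begin{proof}
(i) For solutions of $\LL v=0$ on $[t_0,T)$, the map $v(t_0)\mapsto\ell_0(v)$ is a nonnegative linear functional on $L^2(\Omega)$. It is bounded by \eqref{l0} for $t_0$ near $T$, and hence for every $t_0$. Let $\psi(t_0)\ge0$ represent it. Then $\int\psi(t)v(t)\,dx$ is constant for every such $v$. This means that $\psi$ solves \eqref{adj}, and Duhamel's formula gives \eqref{rep0}.

Take $v(t_0)=(T-t_0)^{-\lambda}\varphi$ with $|\varphi|\le1$. Then $\|V(s_0)\|\le1$ and $V_0(s_0)=\int\gamma_{T-t_0}(x-a)\zeta\varphi\,dx$. Taking the supremum over $\varphi$ in \eqref{l0}, and using \eqref{Gam}, we get \eqref{trans}. In particular $\psi(t)\not\equiv0$ for $t$ near $T$, so $\psi>0$ by the strong maximum principle.

(ii) By \eqref{l1}, the functional $v(t_1)\mapsto\ell_1(v)$ is bounded on the orthogonal complement of $\psi(t_1)$. Let $\psi_1(t_1)$ represent it, and solve \eqref{adj} backward from $t_1$. Then \eqref{rep1} holds. It remains to show that this functional is not zero.

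Let $v^0,v^1$ solve $\LL v=0$ with
$$
v^0(t_1)=(T-t_1)^{-\lambda},\qquad v^1(t_1)=(T-t_1)^{-\lambda-1/2}\,\be\cdot(x-a).
$$
As $t_1\to T$, the rescaled initial values tend in $H$ to $1$ and to $\be\cdot\xi$. By \eqref{l0}, $\ell_0(v^0)\to1$ and $\ell_0(v^1)\to0$. So $v=v^1-\ell_0(v^1)v^0/\ell_0(v^0)$ has $\ell_0(v)=0$, and \eqref{l1} gives $\ell_1(v)=(T-t_1)^{-1/2}(1+o(1))\ne0$.
\end{proof}

\section{Maximum Principle and Blowup Profile for Every Optimal Triple.}

Two more lemmas are needed.

\begin{Lemma}\label{ucp}
Let $t_1<T$, and let $\psi>0$ and $\tilde\psi$ solve \eqref{adj} on $[0,t_1]$. If $\tilde\psi(t)=c(t)\psi(t)$ on $\omega$ for almost every $t$, then $\tilde\psi$ is a constant multiple of $\psi$ on $\Omega\times[0,t_1]$.
\end{Lemma}
\begin{proof}
Take $0\le\varphi\in C_c^\infty(\omega)$, $\varphi\not\equiv0$. Then $c=\int\tilde\psi\varphi/\int\psi\varphi$ is absolutely continuous. Inserting $\tilde\psi=c\psi$ in \eqref{adj} gives $\dot c\,\psi=0$ on $\omega$, so $c$ is constant. Apply (K3) to $\tilde\psi-c\psi$, with time reversed.
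\end{proof}

The next inequality expresses optimality at the singularity. It is essential that it be uniform in the competing control.

\begin{Lemma}\label{key}
Let $(T,\bar y,\bar u)$ be an optimal triple satisfying {\rm(B)}, and let $t_1<T$. There is a function $\sigma(s)\to0$ with the following property. If $u\in\U_M$, $u=\bar u$ for $t>t_1$, $\LL v=u-\bar u$ and $v(0)=0$, then for large $s$, independently of $u$,
\begin{equation}\label{keyineq}
\ip{V(s),\rho_\eta}\le e^{-s}\sigma(s),\qquad\forall\,|\eta|\le1 .
\end{equation}
\end{Lemma}
\begin{proof}
By optimality, $T(u)\ge T$. Put $b=a+\eta\sqrt{T-t}$. The two parts of Lemma \ref{conv} give
$$
(T-t)^\beta[S(T-t)v(t)](b)\le\kappa-(T-t)^\beta[S(T-t)\bar y(t)](b).
$$
The right side does not involve $u$. It tends to zero uniformly in $|\eta|\le1$, by (B) and \eqref{ker}. The norm $\|v(t_1)\|_2$ is bounded independently of $u$. So, by \eqref{ker} and \eqref{poly}, the left side equals $e^s\ip{V(s),\rho_\eta}+o(1)$, uniformly in $u$ and $\eta$.
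\end{proof}

We can now prove the main result. Let $q'=q/(q-1)$.

\begin{Theorem}\label{main}
Assume {\rm(S1)---(S3)}, $M>0$ and $T^*(M)<+\infty$. Suppose that either $p<p_S$ or {\rm(C)} holds. Then Problem {\rm(BT)} has an optimal triple, and every optimal triple $(T,\bar y,\bar u)$ has the following properties.
\begin{enumerate}\renewcommand{\labelenumi}{\rm(\roman{enumi})}
\item The blowup is of type I. There is exactly one blowup point $a$, and $a\in\Omega$.
\item The state $\bar y$ has the nondegenerate profile \eqref{prof} and the final profile \eqref{final} at $a$.
\item There is a positive solution $\psi$ of \eqref{adj} on $[0,T)$, with $y=\bar y$, that satisfies the transversality condition \eqref{trans} and, for almost every $t\in(0,T)$, the maximum condition
\begin{equation}\label{pmp}
\int_\omega\psi(t)\bar u(t)\,dx=\max_{\|u\|_{L^q(\omega)}\le M}\int_\omega\psi(t)u\,dx,\quad\text{that is,}\quad\bar u(t)=M\Big(\frac{\psi(t)|_\omega}{\|\psi(t)\|_{L^{q'}(\omega)}}\Big)^{q'-1}.
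\end{equation}
\end{enumerate}
\end{Theorem}
\begin{proof}
Existence is Theorem \ref{exist}. Let $(T,\bar y,\bar u)$ be optimal and let $a$ be any blowup point. By Theorem \ref{ode}, (B) holds at $a$. Let $\Pi$ and $\psi$ be given by Lemmas \ref{expand} and \ref{adjoint}.

\textbf{I. The maximum condition.} Take $\eta=0$ in \eqref{keyineq} and let $s\to+\infty$. We get $\ell_0(v)\le0$. By \eqref{rep0},
$$
\int_0^{t_1}\!\!\int_\omega\psi\,(u-\bar u)\,dx\,dt\le0,\qquad\forall\,u\in\U_M,\ t_1<T .
$$
Choose for $u$ the last expression in \eqref{pmp}. The case of equality in H\"older's inequality gives \eqref{pmp}. In particular, for almost every $t$ we have $\bar u(t)>0$ on $\omega$, $\|\bar u(t)\|_{L^q(\omega)}=M$, and
\begin{equation}\label{prop}
\psi(t)=c_0(t)\,\bar u(t)^{q-1}\quad\text{on }\omega,\qquad c_0(t)>0 .
\end{equation}

\textbf{II. There is only one blowup point.} Let $\tilde a$ be a blowup point, with adjoint state $\tilde\psi$. Step I applies to it as well. By \eqref{prop}, $\tilde\psi(t)$ and $\psi(t)$ are proportional on $\omega$. By Lemma \ref{ucp}, $\tilde\psi$ is a constant multiple of $\psi$ on $\Omega\times[0,T)$. But by \eqref{trans}, $(T-t)^{-\lambda}\psi(t)$ and $(T-t)^{-\lambda}\tilde\psi(t)$ converge weakly to the Dirac masses at $a$ and $\tilde a$. Hence $\tilde a=a$.

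\textbf{III. The profile is nondegenerate.} Suppose that $\Pi\ne I$. Fix a unit vector $\be$ with $\Pi\be=0$, and take $t_1$ and $\psi_1$ from Lemma \ref{adjoint}(ii). Let $\theta$ be measurable on $\omega\times(0,t_1)$, with
\begin{equation}\label{tan}
|\theta|\le1,\qquad\int_\omega\bar u(t)^q\theta(t)\,dx=0\quad\text{a.e. }t\in(0,t_1).
\end{equation}
Define
$$
u_\ve=(1+\ve\theta-q\ve^2)\,\bar u\quad\text{for }t\le t_1,\qquad u_\ve=\bar u\quad\text{for }t>t_1 .
$$
For small $|\ve|$, Taylor's formula gives $0\le(1+\ve\theta-q\ve^2)^q\le1+q\ve\theta$. So $u_\ve\in\U_M$ by \eqref{tan}.

Let $v'$ and $v''$ solve $\LL v'=\theta\bar u\chi_{\{t\le t_1\}}$ and $\LL v''=\bar u\chi_{\{t\le t_1\}}$ with zero initial values. Lemma \ref{key} applied to $u_\ve$ reads
\begin{equation}\label{second}
\ve\ip{V'(s),\rho_\be}-q\ve^2\ip{V''(s),\rho_\be}\le e^{-s}\sigma(s),
\end{equation}
for all small $|\ve|$ and all large $s$. By \eqref{rep0}, \eqref{prop} and \eqref{tan}, we have $\ell_0(v')=0$. So Lemma \ref{limits} gives
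$$
e^{s/2}\ip{V'(s),\rho_\be}\to\ell_1(v'),\qquad\ip{V''(s),\rho_\be}\to\ell_0(v'').
$$
Now let the size of the variation depend on $s$. For fixed $\tau\in\R$, put $\ve=\tau e^{-s/2}$ in \eqref{second}, multiply by $e^s$, and let $s\to+\infty$. We obtain
$$
\tau\,\ell_1(v')-q\tau^2\,\ell_0(v'')\le0,\qquad\forall\,\tau\in\R .
$$
Hence $\ell_1(v')=0$. By \eqref{rep1},
$$
\int_0^{t_1}\!\!\int_\omega\psi_1\bar u\,\theta\,dx\,dt=0
$$
for every $\theta$ satisfying \eqref{tan}. For an arbitrary bounded $\varphi$, take for $\theta$ a small multiple of $\varphi-M^{-q}\int_\omega\bar u^q\varphi\,dx$. This yields
$$
\psi_1\bar u=c_1(t)\,\bar u^q\quad\text{a.e. on }\omega\times(0,t_1),\qquad c_1(t)=M^{-q}\int_\omega\psi_1\bar u\,dx .
$$
Since $\bar u>0$, \eqref{prop} shows that $\psi_1(t)$ is proportional to $\psi(t)$ on $\omega$. By Lemma \ref{ucp}, $\psi_1$ is a constant multiple of $\psi$. This contradicts Lemma \ref{adjoint}(ii).

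Therefore $\Pi=I$, and (ii) follows from Theorem \ref{profile}.
\end{proof}

\begin{Corollary}\label{ae}
Assume {\rm(S1)---(S3)}, with any $p>1$. There is a set $\mathcal N\subset(0,+\infty)$ of measure zero such that, if $M\notin\mathcal N$ and $T^*(M)<+\infty$, every optimal triple has properties {\rm(i)---(iii)} of Theorem \ref{main}.
\end{Corollary}
\begin{proof}
The function $T^*$ is nonincreasing. So it is differentiable at almost every point of the half-line on which it is finite, and (C) holds at such points.
\end{proof}

\begin{Remark}
Condition \eqref{trans} is the parabolic form of the relation $\psi(t)\to0$ found in \cite{LWX}. It gives the exact rate $\|\psi(t)\|_1\sim(T-t)^{p/(p-1)}$, and it shows that the mass of $\psi$ concentrates at the blowup point.
\end{Remark}

\begin{Remark}
For $p=p_S$ we do not know whether the exceptional set $\mathcal N$ can be removed. The convexity of the nonlinearity on the range of the states is used in an essential way, and sign-changing initial states are not covered. Nor do we treat quenching.
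\end{Remark}

\section{Some Particular Systems.}

The first example shows that optimality can break symmetry, and that the shape of the constraint matters.

\medskip\noindent\textbf{Example 1.} Let $n\ge2$ and $p<p_S$, let $\Omega=\omega$ be an annulus, and let $y_0$ be radial. Suppose that $T^*(M)<+\infty$. The blowup set of a radial state contains a sphere. So, by Theorem \ref{main}, no optimal control is radial on $(0,T^*(M))$, and rotations produce infinitely many optimal controls. In contrast, under the constraint $0\le u\le M$, the control $u\equiv M$ is optimal by comparison whenever blowup is possible, and its state is radial. Thus Theorem \ref{main} is false for $q=+\infty$.

\medskip
The second example shows that (C) cannot be dropped for supercritical $p$. The construction is inspired by the threshold solutions of the uncontrolled equation; see \cite{CDZ,MM}.

\medskip\noindent\textbf{Example 2.} Let $\Omega$ be convex, $p>p_S$, and $y_0=\mu\phi$, where $\mu\ge0$ and $0\le\phi\in C_c^\infty(\Omega)$, $\phi\not\equiv0$.

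\begin{Theorem}\label{sharp}
In Example 2, under {\rm(S1)} and {\rm(S2)}, for every sufficiently small $M>0$ there is $\mu>0$ such that $T^*(M)<+\infty$ and no optimal state is of type I with the profile \eqref{prof} at a point of $\Omega$.
\end{Theorem}
\begin{proof}
Type I blowup with the profile \eqref{prof} at $a\in\Omega$ implies (B). So it suffices to exclude (B). Write $\tau(\mu)$ for the optimal time with $y_0=\mu\phi$. By Lemma \ref{conv}(ii), there is $\mu_1$ such that $\tau(\mu_1)\le1$ for every $M$.

\textbf{I.} Suppose that $\mu\le\mu_1$ and that a triple $(T,y,u)$ with $T\ge1$ satisfies (B). At the initial time,
$$
E(-\log T)\le T^{2\beta+1}\int_\Omega\Big(\frac12|\nabla y_0|^2+\frac\beta{2T}y_0^2\Big)\gamma_T(x-a)\,dx\le CT^{2\beta+1-n/2}.
$$
The exponent is negative because $p>p_S$. By convexity, $\xi\cdot\nu\ge0$ in \eqref{energy}, so $\dot E\le\frac14\|g\|^2$. On the other hand, (B) gives
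$$
\liminf_{s\to+\infty}E(s)\ge E_\kappa:=\beta\kappa^2\Big(\frac12-\frac1{p+1}\Big)>0 .
$$
Fix $T_1>1$ with $CT_1^{2\beta+1-n/2}<E_\kappa/2$. By \eqref{weq}, for small $M$ we have $\frac14\int_{-\log T_1}^\infty\|g\|^2ds<E_\kappa/2$. For such $M$, no triple with $\mu\le\mu_1$ and $T=T_1$ satisfies (B). By \eqref{duh}, we also have $\tau(0)>T_1$ for small $M$. Fix $M$ with both properties.

\textbf{II.} By Lemma \ref{lsc} and weak star compactness, the set $\{\mu\in[0,\mu_1]\mid\tau(\mu)\le T_1\}$ is closed. It contains $\mu_1$ and not $0$. Let $\mu^*>0$ be its least element, and suppose that an optimal triple $(T,\bar y,\bar u)$ for $\mu^*$ satisfies (B). By Step I, $T<T_1$. By (B) and \eqref{ker},
$$
[S(2(T-t))\bar y(t)](a)=(\kappa+o(1))(T-t)^{-\beta}>\kappa\big(2(T-t)\big)^{-\beta}
$$
for $t$ near $T$. Fix such a $t$ with $2T-t<T_1$. By Lemma \ref{lsc}, the strict inequality persists for the same control and some $\mu<\mu^*$. By Lemma \ref{conv}(ii), the corresponding state blows up before $2T-t$. Thus $\tau(\mu)<T_1$, contrary to the choice of $\mu^*$.
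\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AQ} H. Amann and P. Quittner, Optimal control problems with final observation governed by explosive parabolic equations, \emph{SIAM J. Control Optim.} 44 (2005), 1215--1238.
\bibitem{BL} E. N. Barron and W. Liu, Optimal control of the blowup time, \emph{SIAM J. Control Optim.} 34 (1996), 102--123.
\bibitem{BK} J. Bricmont and A. Kupiainen, Universality in blow-up for nonlinear heat equations, \emph{Nonlinearity} 7 (1994), 539--575.
\bibitem{CDZ} K.-S. Chou, S.-Z. Du and G.-F. Zheng, On partial regularity of the borderline solution of semilinear parabolic problems, \emph{Calc. Var. Partial Differential Equations} 30 (2007), 251--275.
\bibitem{Clarke} F. H. Clarke, \emph{Optimization and Nonsmooth Analysis}, Wiley, 1983.
\bibitem{dPMW} M. del Pino, M. Musso and J. Wei, Geometry driven type II higher dimensional blow-up for the critical heat equation, \emph{J. Funct. Anal.} 280 (2021), 108788.
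\bibitem{FMZ} C. Fermanian Kammerer, F. Merle and H. Zaag, Stability of the blow-up profile of non-linear heat equations from the dynamical system point of view, \emph{Math. Ann.} 317 (2000), 347--387.
\bibitem{FK} S. Filippas and R. V. Kohn, Refined asymptotics for the blowup of $u_t-\Delta u=u^p$, \emph{Comm. Pure Appl. Math.} 45 (1992), 821--869.
\bibitem{FL} S. Filippas and W. Liu, On the blowup of multidimensional semilinear heat equations, \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 10 (1993), 313--344.
\bibitem{FM} A. Friedman and B. McLeod, Blow-up of positive solutions of semilinear heat equations, \emph{Indiana Univ. Math. J.} 34 (1985), 425--447.
\bibitem{FI} Y. Fujishima and K. Ishige, Nonexistence of boundary blow-up for nonnegative type I solutions of a semilinear heat equation, arXiv:2612.23597.
\bibitem{GK1} Y. Giga and R. V. Kohn, Asymptotically self-similar blow-up of semilinear heat equations, \emph{Comm. Pure Appl. Math.} 38 (1985), 297--319.
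\bibitem{GK2} Y. Giga and R. V. Kohn, Characterizing blowup using similarity variables, \emph{Indiana Univ. Math. J.} 36 (1987), 1--40.
\bibitem{GK3} Y. Giga and R. V. Kohn, Nondegeneracy of blowup for semilinear heat equations, \emph{Comm. Pure Appl. Math.} 42 (1989), 845--884.
\bibitem{Harada} J. Harada, Stability of nondegenerate ODE type blowup for the Fujita type heat equation, arXiv:2406.14218.
\bibitem{HV1} M. A. Herrero and J. J. L. Vel\'azquez, Generic behaviour of one-dimensional blow up patterns, \emph{Ann. Scuola Norm. Sup. Pisa Cl. Sci.} 19 (1992), 381--450.
\bibitem{HV2} M. A. Herrero and J. J. L. Vel\'azquez, Blow-up behaviour of one-dimensional semilinear parabolic equations, \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 10 (1993), 131--189.
\bibitem{HTZ} K. Hisa, J. Takahashi and E. Zhanpeisov, A note on boundary blow-up for the subcritical semilinear heat equation, arXiv:2612.26875.
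\bibitem{Hu} B. Hu, Remarks on the blowup estimate for solution of the heat equation with a nonlinear boundary condition, \emph{Differential Integral Equations} 9 (1996), 891--901.
\bibitem{LSU} O. A. Ladyzhenskaya, V. A. Solonnikov and N. N. Ural'tseva, \emph{Linear and Quasilinear Equations of Parabolic Type}, Amer. Math. Soc., 1968.
\bibitem{Lin} P. Lin, Quenching time optimal control for some ordinary differential equations, \emph{J. Appl. Math.} (2014), 127809.
\bibitem{LinWang} P. Lin and G. Wang, Blowup time optimal control for ordinary differential equations, \emph{SIAM J. Control Optim.} 49 (2011), 73--105.
\bibitem{LZ1} P. Lin and H. Zaag, Feedback controllability for blowup points of heat equation, arXiv:2107.02436.
\bibitem{LZ2} P. Lin and H. Zaag, Feedback approximate controllability of blowup points for the heat equation with anti-interference blowup profile, arXiv:2510.22770.
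\bibitem{LouWang} H. Lou and W. Wang, Optimal blowup time for controlled ordinary differential equations, \emph{ESAIM Control Optim. Calc. Var.} 21 (2015), 815--834.
\bibitem{LWX} H. Lou, J. Wen and Y. Xu, Time optimal control problems for some non-smooth systems, arXiv:1309.5800.
\bibitem{MM} H. Matano and F. Merle, Threshold and generic type I behaviors for a supercritical nonlinear heat equation, \emph{J. Funct. Anal.} 261 (2011), 716--748.
\bibitem{Merle} F. Merle, Solution of a nonlinear heat equation with arbitrarily given blow-up points, \emph{Comm. Pure Appl. Math.} 45 (1992), 263--300.
\bibitem{MZ1} F. Merle and H. Zaag, Stability of the blow-up profile for equations of the type $u_t=\Delta u+|u|^{p-1}u$, \emph{Duke Math. J.} 86 (1997), 143--195.
\bibitem{MZ2} F. Merle and H. Zaag, On degenerate blow-up profiles for the subcritical semilinear heat equation, arXiv:2205.06795.
\bibitem{PQS} P. Pol\'a\v cik, P. Quittner and Ph. Souplet, Singularity and decay estimates in superlinear problems via Liouville-type theorems. II. Parabolic equations, \emph{Indiana Univ. Math. J.} 56 (2007), 879--908.
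\bibitem{Q} P. Quittner, Optimal Liouville theorems for superlinear parabolic problems, \emph{Duke Math. J.} 170 (2021), 1113--1136.
\bibitem{SS} J.-C. Saut and B. Scheurer, Unique continuation for some evolution equations, \emph{J. Differential Equations} 66 (1987), 118--139.
\bibitem{V} J. J. L. Vel\'azquez, Higher dimensional blow up for semilinear parabolic equations, \emph{Comm. Partial Differential Equations} 17 (1992), 1567--1596.
\bibitem{We} F. B. Weissler, Existence and nonexistence of global solutions for a semilinear heat equation, \emph{Israel J. Math.} 38 (1981), 29--40.
\end{thebibliography}

\end{document}
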